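# Optimal Column Scaling for Hankel Nuclear Norm Completion: A Square-Root Taper and the Exponent 4/3

Claude

*Autonomous unpublished manuscript*

**Keywords:** column scaling | exact recovery | forecasting | Hankel matrices | nuclear norm

## ABSTRACT

The nuclear norm forecasts a low-rank time series exactly once the incomplete columns of its Hankel matrix are multiplied by a small enough common factor. We ask which column scaling does this with the least distortion, simultaneously for all sums of $r$ undamped exponentials. No separation of the frequencies is assumed. Consider $m$ missing values and an $L\times L$ known block, and put $\Gamma=\exp(2r\sqrt{m/L})$. In a wide asymptotic regime, a common factor must be as small as $\Gamma^{-2+o(1)}$. A taper whose logarithm is proportional to the square root of the lead time only needs to descend to $\Gamma^{-4/3+o(1)}$. This taper is optimal, column by column, among all scalings that weight no incomplete column above a complete one. For one missing value we find the exact threshold for the common factor, and show that no weighted nuclear norm improves on it by more than a factor of two.

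## 1 | Introduction

A sum of a few exponentials has a low-rank Hankel matrix, so forecasting it is a matrix completion problem. The usual convex method minimizes the nuclear norm. The missing entries occupy a corner of the matrix, and with this pattern the method can return a wrong forecast even from exact data.

Usevich, Gillard, Dreesen, and Markovsky [1] proved that block-column scaling repairs this failure, for Hankel and other affine structures. They multiply the columns containing missing entries by $\varepsilon$ and obtain exact recovery for all sufficiently small $\varepsilon$. Their bound on $\varepsilon$ depends on the instance, and their estimate of it involves the completion being sought. A small factor also has a cost: it flattens the objective, so that solver errors and noise have a larger effect on the forecast.

This suggests a design question. *What is the mildest column scaling that works for every signal of a given order, and is it a block-column scaling?*

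We answer the question for undamped signals. For a one-step forecast, block-column scaling is essentially the best weighting of any kind, and its threshold has a closed form. For long forecasts it is far from the best. The optimal weights decay like $\exp(-c\sqrt j)$ in the lead time $j$, and we determine the constant $c$. The main difficulty is the converse, since the polar factor of a Hankel matrix cannot be chosen freely. We show by a fixed point argument that it can still be steered along one prescribed vector, and then reduce the problem to one vector.

Section 2 sets up the problem, and Section 3 states the results. Section 4 reduces the main theorem to a recovery criterion and outlines the argument. The proofs are in Section 5, an example is in Section 6, and Section 7 concludes. An auxiliary inequality is proved in Appendix A.

## 2 | Forecasting by Hankel Matrix Completion

### 2.1 | Hankel Matrices and Undamped Signals

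We index time so that $p(t)$ is known for $t\le0$, while $p(1),\dots,p(m)$ are missing. Put

$$\mathcal H(p)=\big(p(i+j)\big)_{-L<i\le0,\;-J<j\le m}.$$

The $J$ columns with $j\le0$ are *complete*, and the other $m$ are *incomplete*. The matrix contains $n=L+J-1$ known values.

For a monic polynomial $q(z)=\sum_l q_lz^l$ of degree $r$, let $V_q$ be the space of complex sequences with $\sum_l q_l\,p(t+l)=0$ for all $t$. Let $\mathcal U_r$ be the union of the spaces $V_q$ over all $q$ whose zeros lie on the unit circle. It contains all sums of at most $r$ undamped exponentials and all polynomials of degree less than $r$. If $r<L\le J$, every $p\in\mathcal U_r$ is the unique minimal rank completion of its known values [1, Example 3.6].

### 2.2 | The Scaled Convex Relaxation

Let $\mathcal N$ be the space of sequences supported in $\{1,\dots,m\}$. Given $W=\operatorname{diag}(w_j)_{-J<j\le m}$, the scaled relaxation is

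$$\min_{\nu\in\mathcal N}\ \|\mathcal H(p+\nu)W\|_*. \tag{1}$$

Here $p+\nu$ runs through all completions of the known values, and $\nu$ is the forecast error.

## 3 | Universal Column Scalings

### 3.1 | Range and Margin

**Definition 3.1.** A scaling $W$ with positive weights is *admissible* if $\max_jw_j=1$ and $w_j\le w_i$ whenever $i\le0<j$. It is *universal* if $\nu=0$ is the unique solution of (1) for every $p\in\mathcal U_r$. Its *range* is $1/\min_jw_j$, and its *margin* is

$$\sigma(W)=\inf_{p\in\mathcal U_r,\ 0\ne\nu\in\mathcal N}\frac{\|\mathcal H(p+\nu)W\|_*-\|\mathcal H(p)W\|_*}{\|\nu\|_\infty}.$$

The block-column scalings of [1] give weight $\varepsilon\le1$ to the last $\kappa\ge m$ columns and weight $1$ to the others. They are admissible, as is every nonincreasing sequence of weights that starts at $1$.

The margin controls stability. A solver that stops within $\tau$ of the optimal value has forecast error at most $\tau/\sigma(W)$. If noise $g$ is added to the known values, the triangle inequality bounds the forecast error by $2\|\mathcal H(g)\|_*/\sigma(W)$.

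#### 3.1.1 | Related Work

Block-column scaling was introduced as a heuristic in [2] and justified in [1]. Without scaling, exact forecasts are known for one damped exponential [3], and for higher ranks when the roots lie in a sufficiently small disc [4]. Gillard and Usevich [5] give explicit horizons in rank one, including $m+1<\sqrt{L(J+m)}$ for an undamped exponential. They also propose exponential weights. Xu et al. [6] obtain a guarantee without frequency separation, but it requires the missing antidiagonals to be long, which excludes forecasting. These works do not determine the best scaling.

Growth beyond the observation window has been studied in approximation theory. Zhang [7] bounds a sum $f$ of $r$ undamped exponentials at $1+\delta$, for $0\le\delta\le1$, by $O(re^{4r\sqrt\delta})\|f\|_{L^2[-1,1]}$, and uses Chebyshev polynomials to show that the exponent has the right order. We need the sharp constant, in discrete time and for a filter, so we prove it below. Annihilating filters of small norm were used for related bounds by Halász, Kós, and Denisov; see [8, 9]. Lemma 5.1 is a discrete counterpart of the endpoint inequality proposed by Erdélyi [9].

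### 3.2 | Assumptions and the Main Results

**Assumption 3.1.** The sizes satisfy $r+m\le L\le J$.

**Assumption 3.2.** The sizes vary along a sequence with $L\to\infty$, $J=O(L)$, $m=o(L)$, and

$$(L/m)\log^2L=o(r^2),\qquad r^2=o(Lm).$$

For example, $J=L$ and $r=m=\lfloor\sqrt L\rfloor$ satisfy both assumptions for large $L$. For $d\ge r$, define

$$h_d=\binom{d+r}{r}\Big/\binom dr=\prod_{i>d}\Big(1-\frac{r^2}{i^2}\Big)^{-1}, \tag{2}$$

and put

$$\alpha=2\sqrt{m\log h_J},\qquad \beta=2\sqrt{m\log h_{L-m}},$$

$$\gamma=\frac{2\alpha+\sqrt{\alpha^2+3\beta^2}}3,\qquad \theta=\frac1{8m^{7/2}\sqrt{h_Jh_{L-m}}}.$$

The number $\gamma$ is the solution of

$$2\gamma=\alpha+\sqrt{\gamma^2+\beta^2}. \tag{3}$$

By (2), $\log h_d\sim r^2/d$ when $r=o(d)$. Under Assumption 3.2 we therefore have

$$\alpha\sim2r\sqrt{m/J},\quad\beta\sim2r\sqrt{m/L},\quad\log L=o(\alpha),\quad\alpha=o(m),\quad\log(1/\theta)=o(\alpha). \tag{4}$$

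In particular, $\alpha$ and $\beta$ have the same order.

**Theorem 3.2.** *Let Assumption 3.1 hold.*

1. *The taper*
$$w_j=1\quad(j\le0),\qquad w_j=\theta\exp\big(-\gamma\sqrt{j/m}\big)\quad(1\le j\le m) \tag{5}$$
*is universal, with margin at least $\theta^2e^{\alpha-2\gamma}$. The block-column scaling with $\kappa=m$ and $\varepsilon=\theta e^{-\alpha-\beta}$ is universal, with margin at least $\theta^2e^{-\alpha-2\beta}$.*

2. *Under Assumption 3.2, every admissible universal scaling satisfies*
$$w_j\le\exp\big(-\gamma\sqrt{j/m}+o(\alpha)\big)\quad(1\le j\le m),\qquad\sigma(W)\le e^{\alpha-2\gamma+o(\alpha)}.$$
*Every universal block-column scaling, for any $\kappa\ge m$, satisfies*
$$\varepsilon\le e^{-\alpha-\beta+o(\alpha)},\qquad\sigma(W)\le e^{-\alpha-2\beta+o(\alpha)}.$$
*The error terms are uniform in $W$ and $j$.*

By (4), the two parts match. For $J=L$ and $\Gamma=\exp(2r\sqrt{m/L})$, they give the following values.

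| Universal scalings | Smallest range | Largest margin |
|---|---|---|
| Block-column | $\Gamma^{2+o(1)}$ | $\Gamma^{-3+o(1)}$ |
| All admissible | $\Gamma^{4/3+o(1)}$ | $\Gamma^{-5/3+o(1)}$ |

For one missing value, no asymptotic assumption is needed.

**Theorem 3.3.** *Let $m=1$ and $r<L\le J$, and put*

$$\varepsilon_*=\big[(h_J-1)(h_{L-1}-1)\big]^{-1/2}.$$

1. *Scale the last column by $\varepsilon\in(0,1]$. If $\varepsilon<\varepsilon_*$, the scaling is universal. If $\varepsilon>\varepsilon_*$, there is a real polynomial $p$ of degree $r-1$ for which $\nu=0$ does not solve (1).*

2. *Let $W_1,W_2$ be any invertible complex matrices. If $\nu=0$ minimizes $\|W_1\mathcal H(p+\nu)W_2\|_*$ for every $p\in\mathcal U_r$, then their spectral condition numbers satisfy*
$$\operatorname{cond}(W_1)\operatorname{cond}(W_2)\ge\frac1{2\varepsilon_*}.$$

### 3.3 | Discussion of the Results

**Remark 3.4.** The weights (5) depend only on the matrix sizes and on an upper bound for the order. Since $\log\Gamma$ is proportional to $\sqrt m$, the table shows that, at a given range, the taper reaches a horizon $9/4+o(1)$ times that of block-column scaling.

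**Remark 3.5.** For $J=L$, the taper amplifies noise by at most $\Gamma^{5/3+o(1)}$. No method can guarantee less than $\Gamma^{\sqrt2+o(1)}$. Indeed, the Chebyshev polynomial $T_{2r-1}(1+2t/n)$ is bounded by $1$ at the known times and equals $\Gamma^{\sqrt2+o(1)}$ at $t=m$. It is a limit of sums of $2r$ undamped exponentials, and each such sum is a difference of two members of $\mathcal U_r$.

## 4 | Roadmap for the Proof

### 4.1 | Optimality Conditions

For a matrix with compact SVD $X=U\Sigma V^{\mathrm H}$, let $B=UV^{\mathrm H}$ be its polar factor. Put $P_1=UU^{\mathrm H}$, $P_2=VV^{\mathrm H}$, and $Q_i=I-P_i$. The subdifferential of the nuclear norm at $X$ is $\{B+Q_1MQ_2:\|M\|_2\le1\}$; see [4, 10]. Hence

$$\|X+Z\|_*-\|X\|_*\ \ge\ \lim_{t\downarrow0}\frac{\|X+tZ\|_*-\|X\|_*}t=\operatorname{Re}\langle B,Z\rangle+\|Q_1ZQ_2\|_*. \tag{6}$$

We use this with $X=\mathcal H(p)W$ and $Z=\mathcal H(\nu)W$. If $\nu=0$ solves (1), then

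$$|\langle B,Z\rangle|\le\|Q_1ZQ_2\|_*\qquad\text{for all }\nu\in\mathcal N. \tag{7}$$

We write $N_j$ for column $j$ of $\mathcal H(\nu)$ and $\mathbf e_j$ for a coordinate vector. Thus $Z=\sum_{j=1}^mw_jN_j\mathbf e_j^{\mathrm T}$.

### 4.2 | A Criterion for Universality

For $1\le a\le m$, put $\bar w_a=\max_{j\ge a}w_j$. Define

$$\Omega_j=\max_{1\le a\le j}\frac{e^{\beta\sqrt{(j-a)/m}}}{\bar w_a},\qquad\Psi(W)=\max_{1\le j\le m}w_j^2\,e^{\alpha\sqrt{j/m}}\,\Omega_j.$$

**Proposition 4.1.** *Let $W$ be admissible, and let Assumption 3.1 hold.*

1. *If $w_j=1$ for $j\le0$ and $\Psi(W)\le\theta$, then $W$ is universal and $\sigma(W)\ge\theta/\Omega_m$.*
2. *Under Assumption 3.2, if $W$ is universal, then $\Psi(W)\le e^{o(\alpha)}$ and $\sigma(W)\le e^{o(\alpha)}/\Omega_m$, uniformly in $W$.*

### 4.3 | Sketch of the Proof

Consider an error that starts with unit size at time $a$ and then follows the recurrence of the signal. It contributes about $\bar w_a$ to the right side of (7). By time $j$ it can have grown to $e^{\beta\sqrt{(j-a)/m}}$. On the left side it is multiplied by $w_j$ and by column $j$ of $B$, whose norm can reach $w_je^{\alpha\sqrt{j/m}}$. The quantity $\Psi$ compares these two contributions.

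For weights $e^{-c\sqrt{j/m}}$, maximizing over $a$ leads to equation (3). When $\alpha=\beta$, the critical error starts at $a\approx16j/25$, and $c=4\alpha/3$.

Sufficiency follows from a bound on inverse prediction filters. For necessity we must rule out cancellation in $\langle B,Z\rangle$. We show that the relevant part of $Z$ is nearly of rank one, and then choose a signal whose polar factor is aligned with it.

## 5 | Proof of the Main Results

### 5.1 | Prediction Filters and Sufficiency

For $d\ge r$, let $h_d(q)$ be the least squared coefficient norm of a monic multiple of $q$ of degree $d$. Reversing its coefficients, we see that $h_d(q)$ is the minimum of $\sum_{l=0}^d|s_l|^2$ over filters with

$$s_0=1,\qquad(s*f)(t):=\sum_{l=0}^ds_lf(t-l)=0\quad\text{for all }f\in V_q. \tag{8}$$

By least squares duality,

$$h_d(q)-1=\max_{0\ne f\in V_q}\frac{|f(0)|^2}{\sum_{l=1}^d|f(-l)|^2}. \tag{9}$$

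**Lemma 5.1.** *If all zeros of $q$ lie on the unit circle, then $h_d(q)\le h_d$. Equality holds for $q=(z-1)^r$.*

The proof is in Appendix A.

**Lemma 5.2.** *For such $q$, let $S(z)=\sum_ls_lz^l$ be the minimizing filter, and write $1/S(z)=\sum_{l\ge0}\hat s_lz^l$. Then*

$$|\hat s_l|\le\sqrt e\,\exp\big(2\sqrt{l\log h_d}\big).$$

*Proof.* The polynomial $S$ has no zero $\zeta$ with $|\zeta|<1$. Otherwise, replacing its factor $1-z/\zeta$ by $1-\bar\zeta z$ would preserve (8) and reduce the norm. Thus $\log|S|^2$ is the Poisson integral of its boundary values, whose mean is $\log|S(0)|^2=0$.

Put $h=h_d(q)$. On the unit circle, the function $\psi=|S|^2/h-1-\log(|S|^2/h)$ is nonnegative and has mean $\log h$. Also $\log|S|^2\ge\log h-1-\psi$. The Poisson kernel at radius $\rho$ is at most $(1+\rho)/(1-\rho)$, so

$$\log|S(z)|^2\ge-1-\frac{2\rho}{1-\rho}\log h\qquad(|z|=\rho<1).$$

Cauchy's estimate at $\rho=e^{-x}$ gives $|\hat s_l|\le\exp(1/2+lx+x^{-1}\log h)$. Take the infimum over $x>0$ and apply Lemma 5.1. □

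*Proof of Proposition 4.1(1).* Let $p\in V_q$ and $\nu\in\mathcal N$, and put $D=\|Q_1Z\|_*$.

First take the filter $s$ with $d=L-m$. For $1\le a\le j\le m$, column $j$ contains the times $a-d,\dots,a$. Placed on these times, the filter annihilates the column space of $X$. Therefore

$$|(s*\nu)(a)|\le\sqrt{h_{L-m}}\,\|Q_1N_j\|\le\sqrt{h_{L-m}}\,D/w_j.$$

Choose $j\ge a$ with $w_j=\bar w_a$. Since $\nu=\hat s*(s*\nu)$, Lemma 5.2 gives

$$|\nu(j)|\le m\sqrt{eh_{L-m}}\,\Omega_jD,\qquad\|N_j\|\le m^{3/2}\sqrt{eh_{L-m}}\,\Omega_jD \tag{10}$$

for all $1\le j\le m$. The second bound uses that $\Omega_j$ is nondecreasing.

Next take the filter with $d=J$. For $f\in V_q$, let $f_+$ be its part supported on $t\ge1$, and let $E^2=\sum_{-J<t\le0}|f(t)|^2$. By (8), $|(s*f_+)(a)|\le\sqrt{h_J}\,E$ for $a\ge1$. Inverting the filter gives $|f(j)|\le m\sqrt{eh_J}\,e^{\alpha\sqrt{j/m}}E$. Every linear combination of the rows of $X$ has the form $(w_jf(j))_j$ with $f\in V_q$, and its norm is at least $E$. Hence

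$$\|P_2\mathbf e_j\|\le m\sqrt{eh_J}\,w_je^{\alpha\sqrt{j/m}}.$$

Together with (10), this yields

$$\|ZP_2\|_*\le\sum_{j=1}^mw_j\|N_j\|\,\|P_2\mathbf e_j\|\le em^{7/2}\sqrt{h_Jh_{L-m}}\,\Psi(W)D\le\frac e8D.$$

The right side of (6) is at least $D-2\|ZP_2\|_*\ge D/4$. By (10), $D/4\ge\theta\|\nu\|_\infty/\Omega_m$. □

### 5.2 | Steering the Polar Factor

For unstructured matrices, necessary conditions for recovery exploit the freedom to choose singular vectors, as in [11]. The next lemma provides a substitute within a space of only $k$ dimensions. We write $\Pi_E$ for the orthogonal projector onto $E$.

**Lemma 5.3.** *Over $\mathbb R$ or $\mathbb C$, let $E_1\subset\dots\subset E_k$ and $F_1\subset\dots\subset F_k$ be subspaces with $\dim E_l=\dim F_l=l$. Let $\mathcal A$ be a $k$-dimensional space of matrices. Suppose that for each nonzero $A\in\mathcal A$ there is an $l$ such that $A$ has range $E_l$ and $A^{\mathrm H}$ has range $F_l$. Let $\mathcal B$ be the set of polar factors of the rank-$k$ members of $\mathcal A$. Take unit vectors $x\in F_k$ and $y\in E_k$.*

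1. *If the differences $\|\Pi_{F_l}x\|-\|\Pi_{E_l}y\|$, $1\le l<k$, are all positive or all negative, then $Bx=y$ for some $B\in\mathcal B$.*
2. *In all cases, $\sup_{B\in\mathcal B}\operatorname{Re}\langle Bx,y\rangle\ge1/2$.*

*Proof.* 1. By passing to adjoints, we may assume that the differences are positive. Then $\Pi_{F_l}x\ne0$ for every $l$, so $A\mapsto Ax$ is an isomorphism from $\mathcal A$ onto $E_k$. Denote its inverse by $b\mapsto A_b$.

For $\delta>0$, consider the continuous map

$$b\longmapsto\frac{(A_bA_b^{\mathrm H}+\delta I)^{1/2}y}{\|(A_bA_b^{\mathrm H}+\delta I)^{1/2}y\|}.$$

It sends the closed hemisphere $\{b\in E_k:\|b\|=1,\ \operatorname{Re}\langle b,y\rangle\ge0\}$ into itself. Brouwer's theorem gives a fixed point $b$. Thus $A_bx=\tau(A_bA_b^{\mathrm H}+\delta I)^{1/2}y$ with $\tau>0$. Since $(A_bA_b^{\mathrm H}+\delta I)^{-1/2}A_b$ is a contraction, $\tau\le1$.

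Let $\delta\to0$ along a subsequence on which $b$ and $\tau$ converge. We obtain $A\in\mathcal A$ with

$$Ax=\tau(AA^{\mathrm H})^{1/2}y,\qquad\|Ax\|=1,\qquad0\le\tau\le1.$$

Let $A$ have rank $l\ge1$ and polar factor $B$. From $A=(AA^{\mathrm H})^{1/2}B$ we get $Bx=\tau\Pi_{E_l}y$. Taking norms gives $\|\Pi_{F_l}x\|\le\|\Pi_{E_l}y\|$. This forces $l=k$, and then $\tau=1$.

2. Polar factors are contractions, so it suffices to treat a dense set of $x$. We assume that $a_l=\|\Pi_{F_l}x\|^2$ lies in $(0,1)$ for $l<k$. Put $b_l=\|\Pi_{E_l}y\|^2$ and $a_0=b_0=0$. Choose an orthonormal basis adapted to the spaces $E_l$ in which $y$ has nonnegative coordinates $y_l$.

Let $y^+$ and $y^-$ be the unit vectors with nonnegative coordinates whose partial sums of squares are $\max(a_l,b_l)$ and $\min(a_l,b_l)$, respectively. Then

$$(y_l^+)^2+(y_l^-)^2=a_l-a_{l-1}+y_l^2.$$

Hence $y_l^++y_l^-\ge y_l$, and $\langle y^++y^-,y\rangle\ge1$. Move the partial sums with $l<k$ slightly towards $1$ for $y^+$, and slightly towards $0$ for $y^-$. Part 1 applies to the resulting vectors. Thus both $y^+$ and $y^-$ lie in the closure of $\{Bx:B\in\mathcal B\}$, and one of them has inner product at least $1/2$ with $y$. □

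Let $\mathcal P_l$ be the space of real polynomials of degree less than $l$. Any $l$ consecutive shifts of a polynomial of degree $l-1$ span $\mathcal P_l$. For $k\le r$, the lemma therefore applies to

$$\mathcal A=\{\mathcal H(p)W:p\in\mathcal P_k\},\qquad E_l=\{(f(i))_i:f\in\mathcal P_l\},\qquad F_l=\{(w_jf(j))_j:f\in\mathcal P_l\}.$$

### 5.3 | Necessity

Throughout this subsection, Assumptions 3.1 and 3.2 hold and $W$ is admissible and universal. Write

$$\|f\|_-^2=\sum_{-J<j\le0}w_j^2f(j)^2,\qquad\|f\|_+^2=\sum_{j=1}^mw_j^2f(j)^2,\qquad\|f\|_W^2=\|f\|_-^2+\|f\|_+^2.$$

**Lemma 5.4.** *Every $f\in\mathcal P_r$ satisfies $\|f\|_+\le(m+1)\|f\|_-$.*

*Proof.* Let $A$ be the block of complete columns of $\mathcal H(f)W$, and let $A'$ be $A$ without its last row. The nuclear norm of a block matrix is at least the sum of the nuclear norms of its diagonal blocks. Hence

$$\|\mathcal H(f)W\|_*\ge\|A'\|_*+\|f\|_+\ge\|A\|_*-\|f\|_-+\|f\|_+.$$

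Now complete the same data by zeros. By admissibility and $L\le J$, each scaled incomplete column then has norm at most $\|f\|_-$. This completion has objective value at most $\|A\|_*+m\|f\|_-$. The optimality of $f$ gives the claim. □

We use the Chebyshev polynomials $T_{d,l}(t)=T_d(1+2t/l)$, with $l\in\{L,J\}$. They are bounded by $1$ on $[-l,0]$. Uniformly for $0<t\le m$,

$$T_{d,l}(t)=\cosh\phi(t),\qquad\phi(t)=(2+o(1))\,d\sqrt{t/l},\qquad\phi'(t)=\frac d{\sqrt{t(t+l)}}. \tag{11}$$

Set

$$\eta=(\alpha^{-1}\log L)^{1/3}=o(1),\qquad k=r-\lceil\eta r\rceil,\qquad\xi_j=\Pi_{F_k}\mathbf e_j,\qquad x_j=\xi_j/\|\xi_j\|.$$

The next lemma bounds $\xi_j$ from below and shows that its direction changes slowly, however irregular the weights are.

**Lemma 5.5.** *Uniformly in $W$ and $1\le j\le m$,*

$$\|\xi_j\|\ge w_j\exp\big(\alpha\sqrt{j/m}-o(\alpha)\big). \tag{12}$$

*For large $L$ and $2\eta m<j,j'\le m$,*

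$$\|x_j-x_{j'}\|\le\frac{2|j-j'|}{j'-2\eta m}. \tag{13}$$

*Proof.* We have $\|\xi_j\|\ge w_j|f(j)|/\|f\|_W$ for every nonzero $f\in\mathcal P_k$. Take $f=T_{k-1,J}$. Lemma 5.4 gives $\|f\|_W\le(m+2)\sqrt J$, so (12) follows from (4) and (11).

Now let $f\in\mathcal P_k$ be arbitrary, and apply Lemma 5.4 to $fT_{r-k,J}$. By (11), $\log T_{r-k,J}(\eta m)\ge(1-o(1))\sqrt{\alpha\log L}$. Thus $T_{r-k,J}(\eta m)$ eventually exceeds every fixed power of $L$. For large $L$,

$$\sum_{j>\eta m}w_j^2f(j)^2\le\frac{(m+1)^2}{T_{r-k,J}(\eta m)^2}\|f\|_-^2\le\eta\|f\|_W^2.$$

It follows that $\sum_jjw_j^2f(j)^2\le2\eta m\|f\|_W^2$. Let $\mathcal M$ be multiplication by the variable, followed by orthogonal projection onto $\mathcal P_k$ for $\|\cdot\|_W$. This operator is self-adjoint, and we have shown that $\mathcal M\le2\eta m$.

Let $R_t\in\mathcal P_k$ represent evaluation at the real point $t$. For $f\in\mathcal P_{k-1}$, the polynomial $(t-\mathcal M)f$ vanishes at $t$. Hence $(t-\mathcal M)R_t$ lies on the line $\mathcal P_k\ominus\mathcal P_{k-1}$. For $t>2\eta m$ this vector is nonzero and continuous in $t$, so its direction is constant. Therefore $R_{j'}$ is a positive multiple of

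$$(j'-\mathcal M)^{-1}(j-\mathcal M)R_j=R_j+(j-j')(j'-\mathcal M)^{-1}R_j.$$

The last term has norm at most $|j-j'|\,\|R_j\|_W/(j'-2\eta m)$. The isometry $f\mapsto(w_if(i))_i$ sends $w_jR_j$ to $\xi_j$. Normalizing gives (13). □

**Lemma 5.6.** *Uniformly in $W$ and $1\le a\le j\le m$,*

$$w_j\|\xi_j\|\,e^{\beta\sqrt{(j-a)/m}}\le e^{o(\alpha)}\,\bar w_a.$$

*Proof.* For $j\ge a$, put $c_j=w_j\|\xi_j\|/\bar w_a\in(0,1]$ and $u_j=\sqrt{(j-a)/m}$. Define

$$G(s)=\max_{a\le j\le m}\big(\beta^{-1}\log c_j+su_j\big),\qquad0\le s\le1.$$

This function is convex and $1$-Lipschitz, and $G(0)\le0$. If the lemma fails, then along a subsequence we can choose $W$ and $a$ so that $G(1)$ stays above a positive constant. Passing to a further subsequence, $G$ converges uniformly to a convex function $G_\infty$. Fix $s\in(0,1)$ such that $G_\infty(s)>0$ and $u=G_\infty'(s)$ exists. By convexity, $u>0$. The constants below may depend on $s$ and $u$.

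*Step 1: a short interval of columns dominates.* Put

$$T=T_{\lfloor sr\rfloor,L},\qquad b_j=c_jT(j-a),\qquad\Lambda=\sum_{j\ge a}b_j.$$

By (11), $\log b_j=\log c_j+s\beta u_j+o(\beta)$. Hence $\Lambda=\exp((G_\infty(s)+o(1))\beta)$, which eventually exceeds every fixed power of $L$.

Fix $\delta>0$. Choose a small $\rho>0$ with $G_\infty(s\pm\rho)\le G_\infty(s)\pm\rho u+\rho\delta/2$. If $\pm(u_j-u)>\delta$, then

$$\beta^{-1}\log c_j+su_j\le G(s\pm\rho)\mp\rho u_j\le G_\infty(s)-\rho\delta/2+o(1).$$

These indices eventually contribute at most $\Lambda/L$ to $\Lambda$. Letting $\delta$ decrease slowly, we obtain sets $I\subset\{a,\dots,m\}$ such that

$$u_j=u+o(1)\ \text{ uniformly on }I,\qquad\sum_{j\ge a,\ j\notin I}b_j\le\Lambda/L.$$

The indices in $I$ are at least $(u^2+o(1))m$ and differ by $o(m)$. By (13), there is a unit vector $x\in F_k$ with $\|x_j-x\|=o(1)$ uniformly on $I$.

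*Step 2: the dominant columns do not cancel.* For $j\ge a$, let $g_j=(T(i+j-a))_{-L<i\le0}$. Since $s<1$, these vectors belong to $E_k$ for large $L$. They satisfy $\|g_j\|\le\sqrt L\,T(j-a)$.

Let $\ell=\lceil m/\beta\rceil=o(m)$, and let $y$ be the normalized indicator vector of the last $\ell$ rows. For the polynomial $T$, formula (11) shows that $\ell\phi'$ is bounded below by a positive constant on $(0,m]$. It is bounded above on $[u^2m/2,m]$.

Take $j\in I$ and read $g_j$ upwards from its last entry $T(j-a)$. The first $\ell$ entries are at least a constant multiple of $T(j-a)$. The entries with nonnegative argument decay at least geometrically on the scale $\ell$. The remaining entries have squared sum at most $L\le T(j-a)^2$. Thus there are constants $c,C>0$ with

$$\|g_j\|\le C\sqrt\ell\,T(j-a),\qquad\langle g_j,y\rangle\ge c\sqrt\ell\,T(j-a)\qquad(j\in I).$$

For $g=\sum_{j\in I}c_jg_j$, it follows that

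$$\|g\|\ge\tfrac c2\sqrt\ell\,\Lambda,\qquad\sum_{j\in I}c_j\|g_j\|\le C\sqrt\ell\,\Lambda,\qquad\sum_{j\ge a,\ j\notin I}c_j\|g_j\|\le\Lambda/\sqrt L. \tag{14}$$

*Step 3: a signal that is not recovered.* By Lemma 5.3, there is a real polynomial $p$ of degree $k-1$ such that the polar factor $B$ of $\mathcal H(p)W$ satisfies $\langle Bx,g\rangle\ge\|g\|/3$.

Let $\nu(t)=T(t-a)$ for $a\le t\le m$, and $\nu(t)=0$ otherwise. Then $N_j=0$ for $j<a$, and $\|N_j-g_j\|\le\sqrt L$ for $j\ge a$. Since $Q_1g_j=0$,

$$\|Q_1Z\|_*\le m\sqrt L\,\bar w_a. \tag{15}$$

On the other hand, $B\mathbf e_j=B\xi_j$. Using Step 1 and (14), we find

$$\frac{\langle B,Z\rangle}{\bar w_a}\ge\sum_{j\ge a}c_j\langle Bx_j,g_j\rangle-m\sqrt L\ge\Big(\frac c6-o(1)\Big)\sqrt\ell\,\Lambda-m\sqrt L.$$

For large $L$, this and (15) contradict (7). □

*Proof of Proposition 4.1(2).* Lemma 5.6 and (12) give $\Psi(W)\le e^{o(\alpha)}$.

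For the margin, take any real polynomial $p$ of degree $r-1$ and any $1\le a\le m$. Define $\nu$ as in Step 3, now with $T=T_{r-1,L}$. The bound (15) still holds. Choose the sign of $\nu$ so that $\langle B,Z\rangle\le0$. The limit in (6) then gives

$$\sigma(W)\,T_{r-1,L}(m-a)\le m\sqrt L\,\bar w_a.$$

Apply (11) and optimize over $a$. □

### 5.4 | The Optimal Taper

*Proof of Theorem 3.2.* 1. For the weights (5), the Cauchy–Schwarz inequality gives

$$\gamma\sqrt a+\beta\sqrt{j-a}\le\sqrt{\gamma^2+\beta^2}\,\sqrt j.$$

By (3), $\Omega_j\le\theta^{-1}e^{(2\gamma-\alpha)\sqrt{j/m}}$, and so $\Psi\le\theta$. For the block-column scaling, $\Omega_j\le e^\beta/\varepsilon$ and $\Psi\le\varepsilon e^{\alpha+\beta}=\theta$. In both cases Proposition 4.1(1) gives the claims.

2. Put $\Delta=\max(0,\log\Psi(W))+\beta/\sqrt m$. By Proposition 4.1(2) and (4), $\Delta=o(\alpha)$. Suppose that, for some $c\ge0$,

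$$\log(1/w_j)\ge c\sqrt{j/m}-\Delta\qquad(1\le j\le m). \tag{16}$$

This holds for $c=0$. It implies the same bound for $\bar w_j$. Taking $a=\lfloor jc^2/(c^2+\beta^2)\rfloor+1\le j$ in the definition of $\Omega_j$, we obtain

$$\log\Omega_j\ge\sqrt{c^2+\beta^2}\,\sqrt{j/m}-\Delta-\beta/\sqrt m. \tag{17}$$

The definition of $\Psi$ now gives

$$2\log(1/w_j)\ge\big(\alpha+\sqrt{c^2+\beta^2}\big)\sqrt{j/m}-2\Delta.$$

Thus (16) holds with $c$ replaced by $(\alpha+\sqrt{c^2+\beta^2})/2$, and with the same $\Delta$. This map is a contraction with fixed point $\gamma$, so (16) holds for $c=\gamma$. Then (17) gives $\Omega_m\ge e^{2\gamma-\alpha-o(\alpha)}$, and Proposition 4.1(2) bounds the margin.

For a block-column scaling, taking $a=1$ gives $\Omega_m\ge e^{\beta-o(\alpha)}/\varepsilon$ and $\Psi\ge\varepsilon e^{\alpha+\beta-o(\alpha)}$. Proposition 4.1(2) yields the last two bounds. □

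### 5.5 | One Missing Value

*Proof of Theorem 3.3.* Here $Z$ is a multiple of $\mathbf u\mathbf v^{\mathrm T}$, where $\mathbf u$ and $\mathbf v$ are the last coordinate vectors. The zero signal is always recovered. For $p\ne0$, put

$$t_1=\frac{\|P_1\mathbf u\|}{\|Q_1\mathbf u\|},\qquad t_2=\frac{\|P_2\mathbf v\|}{\|Q_2\mathbf v\|},\qquad y=\frac{P_1\mathbf u}{\|P_1\mathbf u\|},\qquad x=\frac{P_2\mathbf v}{\|P_2\mathbf v\|}.$$

By (6), $\nu=0$ is a minimizer if and only if

$$t_1t_2\,|\langle Bx,y\rangle|\le1, \tag{18}$$

and strict inequality implies uniqueness. The number $t_1$ is the largest ratio, over the column space, of the modulus of the last entry to the norm of the other entries. The number $t_2$ is the same ratio for the row space.

1. By (9) and Lemma 5.1, $t_1t_2\le\varepsilon/\varepsilon_*$, with equality for polynomials of degree $r-1$. This proves the first claim. For the second, it suffices to find such a polynomial with $Bx=y$. We check the hypothesis of Lemma 5.3(1).

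Let $h_{d,l}$ denote (2) with $l$ in place of $r$, and put $A_{d,l}=1-1/h_{d,l}$. By (9) and Lemma 5.1,

$$\|\Pi_{E_l}\mathbf u\|^2=A_{L-1,l},\qquad\|\Pi_{F_l}\mathbf v\|^2=\frac{\varepsilon^2A_{J,l}}{1-(1-\varepsilon^2)A_{J,l}}.$$

The increments $a_{d,l}=A_{d,l}-A_{d,l-1}=(2l-1)/((d+l)h_{d,l-1})$ are positive and satisfy

$$\frac{a_{d,l+1}}{a_{d,l}}=\frac{2l+1}{2l-1}\cdot\frac{d-l+1}{d+l+1}.$$

This expression increases strictly with $d$. Since $J>L-1$, the ratio $a_{J,l}/a_{L-1,l}$ increases strictly with $l$. So does the ratio of partial sums $A_{J,l}/A_{L-1,l}$. As $\varepsilon\le1$, the ratio $\|\Pi_{F_l}\mathbf v\|/\|\Pi_{E_l}\mathbf u\|$ also increases strictly. Comparing it with its value at $l=r$ gives $\|\Pi_{F_l}x\|<\|\Pi_{E_l}y\|$ for $l<r$, as required.

2. By unitary invariance, we may take $W_1$ lower triangular and $W_2$ upper triangular. The perturbation is then still a multiple of $\mathbf u\mathbf v^{\mathrm T}$. For $|\zeta|=1$, consider the signals $\zeta^tp(t)$, where $p$ is a complex polynomial of degree less than $r$. Their weighted Hankel matrices satisfy the hypotheses of Lemma 5.3, and those of rank $r$ share the same values $t_1(\zeta),t_2(\zeta)$. Lemma 5.3(2) and (18) give $t_1(\zeta)t_2(\zeta)\le2$; this is trivial if either factor vanishes.

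Let $f$ attain the maximum in (9) for $q=(z-1)^r$ and $d=L-1$. By triangularity,

$$t_1(\zeta)\ge\frac{\big|\sum_{-L<i\le0}(W_1)_{0i}\,\zeta^if(i)\big|}{\|W_1\|_2\big(\sum_{-L<i<0}|f(i)|^2\big)^{1/2}}.$$

By Jensen's formula, the geometric mean of the numerator over the unit circle is at least $|(W_1)_{00}f(0)|\ge|f(0)|/\|W_1^{-1}\|_2$. The geometric mean of $t_1$ is therefore at least $\sqrt{h_{L-1}-1}/\operatorname{cond}(W_1)$. In the same way, that of $t_2$ is at least $\sqrt{h_J-1}/\operatorname{cond}(W_2)$. The product of these two means is at most $2$. □

## 6 | Numerical Example

Take $m=1$, $L=10$, and $n=20$, the sizes used in [1, Section 6.2]. Then $J=11$, and the formula of Theorem 3.3 gives the following rounded values.

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\varepsilon_*$ | 9.95 | 2.13 | 0.716 | 0.261 | 0.0891 | 0.0257 | 0.00575 | 0.000900 |

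At these sizes, the unscaled nuclear norm forecasts every real sinusoid and every linear trend exactly, but it fails for some quadratic trend. The factor $\varepsilon=0.25$ suffices for every sum of two real sinusoids, however close their frequencies are. For $J=L\to\infty$, formula (2) shows that scaling becomes necessary at $r\sim\sqrt{L\log2}$.

## 7 | Conclusion

For undamped signals, a scaling that guarantees exact forecasts can be fixed before the data are seen. For one step, a single factor is optimal among all weightings up to a factor of two. For long horizons, a square-root taper is optimal among admissible scalings. With a square known block, it lowers the exponent of the range from $2$ to $4/3$, and that of the inverse margin from $3$ to $5/3$.

The prefactor $\theta$ has not been optimized. For $m>1$, our lower bounds do not cover row weights or non-diagonal weights, and it remains open whether these can improve the exponent $4/3$.

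## Appendix A

### The Extremal Prediction Filter

*Proof of Lemma 5.1.* Write $q=\prod_{l=1}^r(z-\lambda_l)$ with $|\lambda_l|=1$. On the unit circle,

$$\omega:=|q|^2=\prod_{l=1}^r\frac{-(z-\lambda_l)^2}{z\lambda_l}.$$

Integrals below are normalized integrals over this circle. Let $k=d-r$, and let $\Phi$ be the monic orthogonal polynomial of degree $k$ for $\omega$. Then

$$h:=h_d(q)=\int|\Phi|^2\omega,\qquad\int\Phi\,z^{-i}\omega=0\quad(0\le i<k). \tag{A1}$$

We use two classical facts [12, Chapters 1 and 2]. The Szegő recursion gives

$$h_{d+1}(q)=(1-|a|^2)\,h_d(q),\qquad a=h^{-1}\int z\Phi\,\omega. \tag{A2}$$

Szegő's theorem gives $h_d(q)\downarrow\exp\int\log\omega=1$ as $d\to\infty$. Each $h_d(q)$ is a ratio of positive Gram determinants, so it is smooth in the zeros. By Dini's theorem, the convergence is uniform in $q$.

Suppose that $q$ is a critical point of $h_d(q)$ with respect to the arguments of its zeros. We claim that $|a|\le r/(d+1)$. Since $\Phi$ is a minimizer, we may differentiate $h$ with $\Phi$ held fixed. This gives

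$$\int|\Phi|^2\,\frac{z+\lambda_l}{z-\lambda_l}\,\omega=0.$$

Equivalently, the Laurent polynomial $\omega_l=2\omega/(1-\lambda_l/z)$ satisfies $\int|\Phi|^2\omega_l=h$.

If $G$ is a polynomial in $1/z$ of degree at most $k$, then $(G(z)-G(\lambda_l))/(1-\lambda_l/z)$ is one of degree less than $k$. By (A1),

$$\int\Phi\,G\,\omega_l=G(\lambda_l)\int\Phi\,\omega_l.$$

The choices $G=\overline\Phi$ and $G=z^{-k}\Phi$ have the same modulus at $\lambda_l$. Hence

$$\Big|\int z^{-k}\Phi^2\omega_l\Big|=h. \tag{A3}$$

We now integrate by parts, as is usual for semiclassical weights [13]. We have $z\omega'=r\omega+\sum_l\lambda_lz^{-1}\omega_l$. Also, (A1) gives

$$\int z^{1-k}\Phi^2\omega=ah,\qquad\int z^{2-k}\Phi'\Phi\,\omega=kah.$$

Expanding $0=\int z\,(z^{1-k}\Phi^2\omega)'$ therefore yields

$$(d+1)\,ah=-\sum_{l=1}^r\lambda_l\int z^{-k}\Phi^2\omega_l. \tag{A4}$$

The claim follows from (A3).

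Let $M_d=\max_qh_d(q)$. A maximizer is a critical point, so (A2) gives

$$M_d\le\Big(1-\frac{r^2}{(d+1)^2}\Big)^{-1}M_{d+1}.$$

Iterating and using $M_d\to1$, we obtain $M_d\le h_d$ by (2).

Finally, $h_d(q)$ is invariant under permutations and common rotations of the zeros. Thus $q=(z-1)^r$ is a critical point for every $d$. For this $q$ the terms in (A4) coincide, so $|a|=r/(d+1)$. Iterating (A2) gives $h_d(q)=h_d$. □
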